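# State-Dimension Lower Bounds for Deterministic Surrogates of Poisson-Sampled Kalman Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choe and Han bracket the expected cost of an $n$-dimensional Poisson-sampled Kalman filter using differential equations with $n(n+1)$ states. For scalar sensors with signal-to-noise ratio at most $\kappa$, their bounds differ by a factor of at most $1+\kappa$. We ask how many states are needed to do better. We allow every differential equation that is Lipschitz in its state, has continuous outputs, and brackets the terminal cost for all measurable schedules under a total rate budget. For fixed $\kappa,\varepsilon>0$, reaching the factor $1+\kappa-\varepsilon$ requires $\Omega(n^3/\log^3 n)$ states in the worst case. On a second family, with $n=O(L^4)$, $2^{O(L)}$ sensors and $\kappa\le e^L$, even $2^{L/3}$ states leave a factor $\Omega(\kappa/L^2)$. Neither bound uses a complexity assumption, and both are nearly sharp for static plants. For such plants with polynomially many sensors, $O(n^3\log n)$ states give the factor $(1+\varepsilon)\sqrt{1+\kappa^2/2}$. The second bound is attained within $O(\log^4L)$ when $\kappa\ge L^2$.

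## I. Introduction

When measurements reach a Kalman filter at random times, its error covariance is a random process whose mean generally obeys no closed equation. Sensing policies are therefore designed with deterministic bounds on that mean. Such bounds are classical for intermittent observations and random sensor selection in discrete time [1], [2].

For the continuous-discrete Kalman filter (CD-KF) with Poisson arrivals, Al Ahdab et al. [3] give an upper bound in covariance form. Choe and Han [4] add a lower bound in information form, in which each sensor contributes an additive increment. The two equations bracket the cost of every schedule, and their size does not depend on the number of sensors. The bracket is narrow in the experiments of [4], but its width is not bounded there.

One might hope to narrow the bracket with better coordinates, a moment closure, or some additional states. Known impossibility results for sensor selection, such as [5], concern the computational cost of optimization. They do not limit what a differential equation can certify about a given schedule, and we know of no earlier lower bound for that question.

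In this paper, we give such bounds for scalar sensors, a terminal cost and a total rate budget. They cover all Lipschitz surrogate dynamics with continuous outputs that are valid for every measurable schedule, including dynamics tailored to the instance. First, the worst-case factor $1+\kappa$ of the pair in [4] cannot be reduced by any fixed amount without almost $n^3$ states. Second, there are instances of dimension $O(\log^4D)$ on which $D$ states leave a factor of order at least $\kappa/\log^2D$, for $\kappa\le D$. Third, for static plants, additive surrogates match the first bound up to powers of $\log n$, and the second up to powers of $\log\log D$ whenever it is nontrivial. These constructions show that the bounds are sharp; we do not claim that their outputs can be evaluated efficiently.

The reduction of general dynamics to linear measurements is similar in spirit to the reduction of streaming algorithms to linear sketches [6], although the mechanism here is chattering [7]. Parities are a standard way of defeating a small number of averages [8]. Fourier analysis on the cube also underlies lower bounds for subspace sketches [9].

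Section II defines surrogates and their width. Section III constructs schedules that a small surrogate cannot distinguish. Section IV proves the lower bounds, and Section V gives the matching surrogates. Section VI concludes.

## II. Problem Setup

The state $x(t)\in\mathbb R^n$ follows a linear stochastic differential equation with drift matrix $A$, process noise density $Q\succeq0$, and Gaussian initial law of covariance $P_0\succ0$. Sensor $j\in\{1,\dots,M\}$ reports $h_j^\top x(t)$ plus independent standard Gaussian noise. Reports arrive according to independent Poisson processes with rates $\lambda_j(t)$. We write $S_j=h_jh_j^\top$. Logarithms are natural.

A *schedule* is a measurable map from $[0,T]$ to
$$\Delta=\{\lambda\in\mathbb R^M:\ \lambda\ge0,\ \mathbf 1^\top\lambda\le b\}.$$
Its cost is $J(\lambda)=\mathbb E\operatorname{tr}(WP(T))$, where $P(t)$ is the filter covariance and $W\succeq0$ is nonzero. Let $P^0(t)$ be the covariance without measurements. An instance has *signal-to-noise ratio (SNR) at most $\kappa$* if $h_j^\top P^0(t)h_j\le\kappa$ for all $j$ and $t$.

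An instance is *static* if $A=Q=0$. We then choose coordinates with $P_0=I$, so the SNR condition reads $\|h_j\|^2\le\kappa$. The cost depends only on $\Lambda=\int_0^T\lambda\,dt$:
$$J(\Lambda)=\mathbb E\operatorname{tr}\Big[W\Big(I+\sum_jN_jS_j\Big)^{-1}\Big],$$
where the $N_j$ are independent Poisson variables with means $\Lambda_j$. For bounded $\varphi$, we will use the Poisson identities
$$\mathbb E[N_j\varphi(N)]=\Lambda_j\,\mathbb E\varphi(N+e_j),\qquad \partial_{\Lambda_j}\mathbb E\varphi(N)=\mathbb E[\varphi(N+e_j)-\varphi(N)].\tag{1}$$

### A. Background: The Two-Sided Bracket

Put $\psi(Y)=-YA-A^\top Y-YQY$. The information and covariance forms are
$$\dot Y=\psi(Y)+\sum_j\lambda_jS_j,\qquad \dot P_c=AP_c+P_cA^\top+Q-\sum_j\lambda_j\frac{P_cS_jP_c}{1+h_j^\top P_ch_j},\tag{2}$$
with $Y(0)^{-1}=P_c(0)=P_0$. It is shown in [4] that $Y(t)^{-1}\preceq\mathbb EP(t)\preceq P_c(t)$ for every schedule.

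### B. General Surrogates

**Definition 1.** A *$D$-state surrogate* for an instance is an equation
$$\dot z=F(t,z,\lambda(t)),\qquad z(0)=z_0,$$
on a compact set $\mathcal Z\subset\mathbb R^D$, together with continuous outputs $\ell,u:\mathcal Z\to\mathbb R$. The map $F$ is bounded, Borel, and uniformly Lipschitz in $z$. For every schedule, the solution must exist in $\mathcal Z$ and satisfy
$$\ell(z(T))\le J(\lambda)\le u(z(T)).$$
The *width* is the least $w\ge 1$ such that $u(z(T))\le w\,\ell(z(T))$ for every schedule, or $\infty$ if there is none. The surrogate is *additive* if $F=f(t,z)+B\lambda$ with constant $B$.

All these objects may depend arbitrarily on the instance. The Lipschitz constant may be arbitrarily large, and nothing is required to be computable.

**Proposition 1 (Baseline Width).** *If the SNR is at most $\kappa$, then $P_c(t)\preceq(1+\kappa)Y(t)^{-1}$. Hence (2) is an $n(n+1)$-state surrogate of width at most $1+\kappa$.*

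The proof is a routine Riccati comparison, given in the Appendix.

## III. Indistinguishable Schedules

Throughout this section, the instance is static and $T=2$. On $[0,1]$, we feed a surrogate two different schedules that produce the same trajectory. On $[1,2]$, a common continuation makes their true costs differ.

### A. Reduction to Affine Dynamics

Given a surrogate, let $f(t,z)=F(t,z,0)$. Let $B(t,z)$ be the $D\times M$ matrix with columns $(F(t,z,be_j)-f(t,z))/b$.

**Lemma 1 (Affine Reduction).** *Suppose the surrogate has finite width $w$. For every schedule, the equation*
$$\dot z=f(t,z)+B(t,z)\lambda(t),\qquad z(0)=z_0,\tag{3}$$
*has a unique solution in $\mathcal Z$, and $\ell(z(T))\le J(\lambda)\le w\,\ell(z(T))$.*

The chattering argument is in the Appendix. In particular, two schedules with the same endpoint under (3) have costs within a factor $w$.

### B. Hiding a Sign Pattern

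Designate $m$ of the sensors as *data sensors*, and fix $0<\bar N\le b/2$. Let $y$ be a *key*, drawn uniformly from a finite set, and associate with it a pattern $\Psi^y\in\{\pm1\}^m$.

We use the reweighting lemma of Cohen et al. [10, Lemma 1]. For every $m\times D$ matrix $X$ and $\tau>0$, there is a diagonal matrix $\Omega$ with the following properties. Its diagonal entries lie in $[0,1]$, and at most $D/\tau$ of them differ from $1$. The orthogonal projector onto the range of $\Omega X$ has all diagonal entries at most $\tau$.

**Lemma 2 (Hidden Pattern).** *Let $0<\delta<1$ and $\tau=4D/(\delta m)$. Suppose that*
$$\mathbb E_y\|\Pi\Psi^y\|_\infty\le\delta/8\tag{4}$$
*for every orthogonal projector $\Pi$ on $\mathbb R^m$ with rank at most $D$ and diagonal entries at most $\tau$. Fix a $D$-state surrogate of finite width. For at least half of the keys, there are two schedules on $[0,1]$, supported on the data sensors, that give the same trajectory of (3). Their integrals are*
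$$\Lambda^\pm=\frac{\bar N}{m}(\mathbf 1\pm\rho),\qquad\text{where }\rho\in[-1,1]^m,\quad\|\rho-\Psi^y\|_1\le\delta m.\tag{5}$$

*Proof.* Let $z^0$ solve (3) on $[0,1]$ with rate $\bar N/m$ on each data sensor and zero on the others. Let $B_t$ consist of the data columns of $B(t,z^0(t))$. This matrix does not depend on the key.

Let $\rho^y(t)$ be a point of $\ker B_t\cap[-1,1]^m$ nearest to $\Psi^y$ in $\ell_1$, with ties broken by least Euclidean norm. This choice is semialgebraic in $B_t$, hence measurable in $t$.

Fix $t$ and apply the reweighting lemma to $B_t^\top$, obtaining $\Omega$ and a projector $\Pi$. Put
$$\epsilon=\|\Pi\Psi^y\|_\infty,\qquad v=\frac{(I-\Pi)\Psi^y}{1+\epsilon}.$$
Then $v\in[-1,1]^m$ and $\|v-\Psi^y\|_\infty\le2\epsilon$. Since $B_t\Omega(I-\Pi)=0$, the vector $\Omega v$ lies in $\ker B_t\cap[-1,1]^m$. It differs from $v$ by at most $D/\tau=\delta m/4$ in $\ell_1$. By (4),
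$$\mathbb E_y\|\rho^y(t)-\Psi^y\|_1\le\delta m/2.$$
Set $\rho=\int_0^1\rho^y(t)\,dt$. Fubini's theorem and Markov's inequality give $\|\rho-\Psi^y\|_1\le\delta m$ for at least half of the keys.

Finally, take $\lambda^\pm(t)=(\bar N/m)(\mathbf 1\pm\rho^y(t))$. These rates are nonnegative and sum to at most $2\bar N\le b$. Since $B_t\rho^y(t)=0$, the trajectory $z^0$ solves (3) for both. ∎

### C. Exposing the Pattern

Both constructions in Section IV have the following form. The coordinates are divided into a *target block*, $q$ *nuisance blocks*, and possibly some unused coordinates. The weight $W$ is the projector onto the target block. Data sensor $j$ is supported on the target block and one nuisance block $c(j)$. Each nuisance block serves $m/q$ data sensors.

A key determines a unit vector $\theta_0$ in the target block and a vector $\theta_c$, either unit or zero, in each nuisance block. Within each of these vectors, the nonzero entries have equal absolute value. Let $V_y$ be their span, and put
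$$\alpha_j=h_j^\top\theta_0,\qquad\beta_j=h_j^\top\theta_{c(j)}.$$

The remaining sensors are the $n^2$ *probes* $\sqrt{\kappa/2}\,e_i$ and $\sqrt{\kappa/2}\,(e_i\pm e_{i'})$, $i<i'$. The probes orthogonal to $V_y$ span $V_y^\perp$. The *continuation for $y$* divides the budget equally among these probes during $[1,2]$.

For Poisson data counts with means $\Lambda$, define
$$J_y(\Lambda)=\mathbb E\frac1{1+\mathcal I},\qquad\mathcal I=\sum_{c=1}^q\min_{t\in\mathbb R}\Big\{t^2+\sum_{j:\,c(j)=c}N_j(\alpha_j+\beta_jt)^2\Big\}.$$

**Lemma 3 (Probing).** *For every $\gamma>0$, all sufficiently large $b$ have the following property. For every key and every $\Lambda\in[0,2\bar N/m]^m$, a data schedule on $[0,1]$ with integral $\Lambda$, followed by the continuation for $y$, has cost between $J_y(\Lambda)$ and $(1+\gamma)J_y(\Lambda)$.*

*Proof.* The terminal information matrix is $Y_1+Z$, where $Y_1=I+\sum_jN_jS_j$ comes from the data and $Z$ from the probes. Couple the probe counts so that they increase with $b$. The matrix $Z$ vanishes on $V_y$, and its least eigenvalue on $V_y^\perp$ tends to infinity almost surely. Hence
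$$(Y_1+Z)^{-1}\downarrow\Theta(\Theta^\top Y_1\Theta)^{-1}\Theta^\top,$$
where the columns of $\Theta$ are $\theta_0$ and the nonzero $\theta_c$.

The trace of this limit against $W$ is the first diagonal entry of $(\Theta^\top Y_1\Theta)^{-1}$. By the Schur complement formula, it equals $1/(1+\mathcal I)$. Thus the cost decreases to $J_y(\Lambda)$. Both are continuous and positive in $\Lambda$, and there are finitely many keys. Dini's theorem completes the proof. ∎

We fix such a $b\ge2\bar N$ as part of the instance, before any surrogate is chosen. Whenever (4) holds, Lemmas 1–3 give
$$w\ \ge\ \frac{J_y(\Lambda^-)}{(1+\gamma)\,J_y(\Lambda^+)}\tag{6}$$
for at least half of the keys, with $\Lambda^\pm$ as in (5). We will also use three immediate facts.

- **(F1)** $\mathcal I\ge\sum_{j:\,\beta_j=0}N_j\alpha_j^2$.
- **(F2)** A block with exactly one arrival, from sensor $j$, contributes $\alpha_j^2/(1+\beta_j^2)$ to $\mathcal I$. Any block $c$ contributes at most $\sum_{j:\,c(j)=c}N_j\alpha_j^2$.
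- **(F3)** Under either of $\Lambda^\pm$, the mean number of arrivals in a block is at most $2\bar N/q$.

## IV. Theoretical Analysis

### A. A Cubic Barrier to Any Improvement

The first theorem shows that the guarantee of Proposition 1 remains optimal far beyond the size of (2).

**Theorem 1 (Cubic Barrier).** *For all $\kappa,\varepsilon>0$, there is $c_0>0$ such that the following holds for all sufficiently large $n$. There is a static instance of dimension $n$, with at most $n^3$ sensors and SNR at most $\kappa$, on which every surrogate with $D\le c_0n^3/\log^3n$ states has width greater than $1+\kappa-\varepsilon$.*

*Proof.* Fix $0<\eta<\min\{1,\kappa\}$, $0<\delta<1/12$ and $\gamma>0$. Set
$$K=\lceil1/(\eta\delta^2)\rceil,\qquad d=\lfloor n/(K+2)\rfloor,\qquad q=Kd,\qquad\bar N=\delta q.$$

*(i) The instance.* The target block is $\mathbb R^d\times\mathbb R^d$, and each nuisance block is one coordinate. The $m=d^2q$ data sensors are
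$$h_{(i,i',c)}=\big(\sqrt{\eta/2}\,e_i,\ \sqrt{\eta/2}\,e_{i'},\ \sqrt{\kappa-\eta}\,e_c\big).$$
Including the probes, there are at most $n^3$ sensors for large $n$. A key is a triple of sign vectors $(\sigma,\sigma',\sigma'')$ of lengths $d,d,q$. Put
$$\Psi^y_{(i,i',c)}=\sigma_i\sigma'_{i'}\sigma''_c,\qquad\theta_0=\frac{(\sigma,\sigma')}{\sqrt{2d}}.$$
Let $\theta_c=e_c$ if $\sigma''_c=-1$, and $\theta_c=0$ otherwise.

*(ii) The pattern is hidden.* The entries of $\Psi^y$ are distinct monomials in independent signs. Thus $(\Pi\Psi^y)_j$ is a polynomial of degree at most three with second moment $\Pi_{jj}\le\tau$. Bonami's inequality [11, Theorem 9.21] states that every such polynomial $X$ satisfies $\|X\|_p\le(p-1)^{3/2}\|X\|_2$ for $p\ge2$. Taking $p=\log m$ gives
$$\mathbb E_y\|\Pi\Psi^y\|_\infty\le m^{1/p}p^{3/2}\sqrt\tau\le3(\log m)^{3/2}\sqrt\tau.$$
Hence (4) holds if $D\le\delta^3m/(2304\log^3m)$. For fixed $\eta$ and $\delta$, this threshold has order $n^3/\log^3n$.

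*(iii) The costs differ.* Put $g=\eta/d\le1$, so that $g\bar N\ge1/\delta$. Sensors with $\sigma_i\ne\sigma'_{i'}$ have $\alpha_j=0$. All others have $\alpha_j^2=g$ and fall into two classes:

- *clean* sensors, with $\Psi^y_j=1$ and $\beta_j=0$;
- *masked* sensors, with $\Psi^y_j=-1$ and $\beta_j^2=\kappa-\eta$.

By the law of large numbers, for large $n$, more than half of the keys give both classes a size within $\delta m$ of $m/4$. Choose such a key for which (6) also holds.

By (5), the clean sensors have total mean at least $(\frac12-3\delta)\bar N$ under $\Lambda^+$. A Poisson variable $N_0$ of mean $\mu$ satisfies $\mathbb E(1+N_0)^{-1}\le1/\mu$. Since $1+gN_0\ge g(1+N_0)$, (F1) gives
$$J_y(\Lambda^+)\le\frac1{g\bar N(\frac12-3\delta)}.$$

Under $\Lambda^-$, the clean sensors have total mean at most $\delta\bar N$, and the masked sensors at most $(\frac12+2\delta)\bar N$. By (1) and (F3), the expected number of arrivals from sensor $j$ that share their block with another arrival is at most $2\delta\Lambda_j^-$. Using (F2) and $1\le\delta g\bar N$, we obtain
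$$1+\mathbb E\mathcal I\le g\bar N\Big[2\delta+\big(\tfrac12+2\delta\big)\Big(\frac1{1+\kappa-\eta}+2\delta\Big)\Big].$$
Jensen's inequality gives $J_y(\Lambda^-)\ge1/(1+\mathbb E\mathcal I)$. Therefore (6) yields
$$w\ge\frac{\frac12-3\delta}{(1+\gamma)\Big[2\delta+(\frac12+2\delta)\big(\frac1{1+\kappa-\eta}+2\delta\big)\Big]}.$$
The right side tends to $1+\kappa$ as $\eta,\delta,\gamma\to0$. Choosing these constants small in terms of $\kappa$ and $\varepsilon$ proves the theorem. ∎

### B. Superpolynomial Surrogates

In the preceding instance, fourth moments of the sensor vectors reveal the pattern. The next construction uses long parities, which defeat much larger surrogates.

**Theorem 2 (Superpolynomial Barrier).** *There is an absolute constant $L_0$ with the following property. For every integer $L\ge L_0$ and every $0<\kappa\le e^L$, there is a static instance of dimension $n=128L^4+1$, with $2^{O(L)}$ sensors and SNR at most $\kappa$, on which every surrogate with $D\le2^{L/3}$ states has width*
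$$w\ge\frac{\kappa}{500L^2}.$$

*Proof.* Set $\bar N=4L^{3/2}$, $q=8\bar N^2=128L^3$, $\delta=1/(4\bar N)$ and $\gamma=1/10$.

*(i) The instance.* The target block is one coordinate, and each nuisance block is $\mathbb R^L$. There are $m=q4^L$ data sensors, indexed by $j=(c,v,v')$ with $v,v'\in\{0,1\}^L$. On the target and block $c$,
$$h_j=\sqrt{\kappa/2}\,\Big(1,\ \frac{v-v'}{\sqrt L}\Big).$$
A key is a vector $y\in\{0,1\}^L$. Take $\theta_0=1$ and $\theta_c=y/\|y\|$ in every nuisance block, with $\theta_c=0$ if $y=0$. Define
$$o_j=\langle v-v',y\rangle,\qquad\Psi_j^y=(-1)^{o_j}.$$
Then $\alpha_j^2=\kappa/2$, and $\beta_j=0$ when $o_j=0$. Otherwise $\beta_j^2\ge\kappa o_j^2/(2L^2)$, so
$$\frac{\alpha_j^2}{1+\beta_j^2}\le\frac{L^2}{o_j^2}.\tag{7}$$

*(ii) The pattern is hidden.* Group the sensors by $v-v'$ modulo $2$. Entries of $\Psi^y$ are equal within a group and uncorrelated across groups. Each group has $m2^{-L}$ members, so $\mathbb E_y[\Psi^y(\Psi^y)^\top]$ has norm $m2^{-L}$. Since $|(\Pi\Psi^y)_j|\le\sqrt{\Pi_{jj}}\,\|\Pi\Psi^y\|_2$,
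$$\mathbb E_y\|\Pi\Psi^y\|_\infty\le\sqrt{\tau Dm2^{-L}}=\frac{2D\,2^{-L/2}}{\sqrt\delta}\le8L^{3/4}2^{-L/6}.$$
This is at most $\delta/8$ for large $L$. Choose a key for which (6) holds.

*(iii) The cost under $\Lambda^+$.* Let $p_i$ be the fraction of data sensors with $o_j=i$. If $y$ has $|y|$ ones, then
$$p_i=4^{-|y|}\binom{2|y|}{|y|+i}\le p_0,\qquad p_0\ge\frac1{2\sqrt L}\ge\delta.$$
Put $\mu=\bar Np_0\ge2L$. By (5), the sensors with $o_j=0$ have total mean at least $\bar N(2p_0-\delta)\ge\mu$. For $N_0\ge1$, we have $(1+\kappa N_0/2)^{-1}\le4/(\kappa(1+N_0))$. Thus (F1) gives
$$J_y(\Lambda^+)\le e^{-\mu}+\frac4{\kappa\mu}\le\frac5{\kappa\mu}.$$
The last step uses $e^{-\mu/2}\le e^{-L}\le1/\kappa$ and $e^{-\mu/2}\le1/\mu$.

*(iv) The cost under $\Lambda^-$.* Let $X=\sum_{j:\,o_j\text{ odd}}N_jL^2/o_j^2$. Then
$$\mathbb EX\le2\bar NL^2p_0\sum_{i\in\mathbb Z\text{ odd}}i^{-2}=\frac{\pi^2}2\mu L^2\le5\mu L^2.$$
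Each of the following events has probability at most $1/4$.

- A sensor with even $o_j$ reports. By (5), these sensors have total mean at most $\delta\bar N=1/4$.
- Some block receives two or more arrivals. By (F3), the probability is at most $q(2\bar N/q)^2/2=1/4$.
- $X>20\mu L^2$, by Markov's inequality.

Outside these events, (F2) and (7) give $\mathcal I\le X\le20\mu L^2$. Hence $J_y(\Lambda^-)\ge1/(84\mu L^2)$. Substituting in (6) gives $w\ge\kappa/(462L^2)$. ∎

For example, take $\kappa=1000L^2$. Any width below $2$ then requires $2^{\Omega(\sqrt\kappa)}=2^{\Omega(n^{1/4})}$ states.

**Remark 1 (Process Noise).** Both theorems also hold with $A$ Hurwitz, $Q\succ0$ and $W=I$. Replace $(A,Q,W)$ by $(-\zeta I,\,2\zeta I,\,W+\zeta I)$. Then $P^0\equiv I$, so the SNR is unchanged.

For a bounded number of arrivals, the pathwise cost converges to the static one as $\zeta\to0$, uniformly in the arrival times. Costs are bounded, and the arrival count is dominated by a Poisson variable of mean $bT$. Hence $J$ converges uniformly over schedules to the static cost, which is bounded away from zero.

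After rescaling its outputs, a surrogate of width $w$ for the perturbed instance therefore has width $(1+o(1))w$ for the static one. Both proofs leave room for this loss. A change of coordinates then makes $W=I$.

## V. Matching Additive Surrogates

This section concerns static instances. We use surrogates of the form
$$\dot z=B\lambda,\qquad z(0)=0,\qquad\mathcal Z=B(T\Delta).$$
Let $\ell(z)$ and $u(z)$ be the minimum and maximum of $J$ on $\{\Lambda\in T\Delta:B\Lambda=z\}$. Nonempty fibers of a linear map on a polytope vary continuously in the Hausdorff metric [12], so these outputs are continuous. It remains to bound $J(\Lambda')/J(\Lambda)$ when $B\Lambda=B\Lambda'$.

### A. Comparing Two Schedules

The first-order reduction in cost at covariance $P$ is
$$G(\Lambda,P)=\sum_j\Lambda_j\frac{h_j^\top PWPh_j}{1+h_j^\top Ph_j}.$$
The next lemma turns a comparison of these reductions into a comparison of costs. It interpolates between two schedules while gradually weakening the prior.

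**Lemma 4 (Cost Comparison).** *Let $\phi\ge0$ be a function on $(0,\kappa]$. Suppose that, for all $s\ge1$ and $0\prec P\preceq I/s$,*
$$G(\Lambda,P)\le\Big(1+\frac{\phi(\kappa/s)}{1+\kappa/s}\Big)G(\Lambda',P).\tag{8}$$
*If $s:[0,1]\to[1,\infty)$ is continuously differentiable and $\dot s\le-\phi(\kappa/s)\,s$, then $J(\Lambda')\le s(0)J(\Lambda)$.*

*Proof.* Let the counts have means $\Lambda^r=(1-r)\Lambda+r\Lambda'$. Define
$$P=\Big(sI+\sum_jN_jS_j\Big)^{-1},\qquad H(s,r)=s\,\mathbb E\operatorname{tr}(WP).$$
Differentiating in $s$ gives
$$\partial_sH=\mathbb E\operatorname{tr}\big(W(P-sP^2)\big)=\mathbb E\sum_jN_j\,h_j^\top PWPh_j\ge0.$$
Let $P_j=(P^{-1}+S_j)^{-1}$. Then $P_jh_j=Ph_j/(1+h_j^\top Ph_j)$, and $h_j^\top Ph_j\le\kappa/s$. The first identity in (1) yields
$$\mathbb EG(\Lambda^r,P)\le(1+\kappa/s)\sum_j\Lambda_j^r\,\mathbb E\big[h_j^\top P_jWP_jh_j\big]=(1+\kappa/s)\,\partial_sH.$$
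The second identity in (1) and the Sherman–Morrison formula give
$$\partial_rH=s\,\mathbb E\big[G(\Lambda,P)-G(\Lambda',P)\big].$$
Whenever the difference inside this expectation is positive, $G(\Lambda',P)\le G(\Lambda^r,P)$. Thus (8) implies $\partial_rH\le s\,\phi(\kappa/s)\,\partial_sH$. It follows that $H(s(r),r)$ is nonincreasing, and
$$J(\Lambda')=H(1,1)\le H(s(1),1)\le H(s(0),0)\le s(0)J(\Lambda).\qquad∎$$

### B. Moment Increments

We use the following consequence of the Gelfand-number estimate of Carl and Pajor [13]. There is an absolute constant $C_1$ such that, for vectors $v_1,\dots,v_M$ in a Euclidean unit ball and any integer $R\ge1$, some $R\times M$ matrix $\Phi$ satisfies
$$\Big\|\sum_j\xi_jv_j\Big\|_2\le C_1\sqrt{\frac{\log(2M)}R}\,\|\xi\|_1\qquad\text{for all }\xi\in\ker\Phi.\tag{9}$$

**Theorem 3 (Additive Upper Bounds).** *Every static instance with $M$ scalar sensors and SNR at most $\kappa$ has the following additive surrogates.*

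*(a) For each $\varepsilon>0$, there is one with $D\le C(\kappa,\varepsilon)\,n^3\log(2M)$ and*
$$w\le(1+\varepsilon)\sqrt{1+\kappa^2/2}.$$

*(b) For each integer $k\ge2$, there is one with $D\le(n+1)^{2k}$ and*
$$w\le e^{6/k}\max\Big\{1,\ \frac{4\kappa\log^2k}{k^2}\Big\}.$$

*Proof.* We specify $B$ in each case and verify (8) when $B\Lambda=B\Lambda'$. Fix $s$ and $P$ as in Lemma 4, and put $a=\kappa/s$. Let $\nu$ be the measure on $[0,a]$ placing mass $\Lambda_jh_j^\top PWPh_j$ at the point $h_j^\top Ph_j$, for each $j$. Define $\nu'$ from $\Lambda'$ in the same way. Then $G(\Lambda,P)=\int(1+t)^{-1}d\nu$, and likewise for $\Lambda'$.

*(a) Compressed fourth moments.* Put $\varepsilon'=\log(1+\varepsilon)$ and $\eta=\varepsilon'/(2\kappa(1+\kappa))$. Apply (9) to $v_j=S_j/\kappa$ in the Frobenius norm, with
$$R=\lceil C_1^2n\log(2M)/\eta^2\rceil.$$
Let column $j$ of $B$ list the entries of $S_j,\Phi_{1j}S_j,\dots,\Phi_{Rj}S_j$. Then $D\le(R+1)n^2$.

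The vector $\xi_j=(\Lambda_j-\Lambda_j')h_j^\top PWPh_j$ satisfies $\mathbf 1^\top\xi=0$ and $\Phi\xi=0$. Thus $\nu$ and $\nu'$ have equal mass. If that mass is zero, (8) is trivial. Otherwise divide $\nu,\nu'$ and $\xi$ by it, so that $\|\xi\|_1\le2$. Since $\|P\|_F\le\sqrt n$, the means $\bar t,\bar t'$ of the two measures satisfy
$$|\bar t-\bar t'|=\Big|\Big\langle P,\sum_j\xi_jS_j\Big\rangle_F\Big|\le2\eta\kappa.$$
Bound $(1+t)^{-1}$ by its chord on $[0,a]$ for $\nu$, and use Jensen's inequality for $\nu'$. This gives
$$\frac{G(\Lambda,P)}{G(\Lambda',P)}\le\Big(1-\frac{\bar t}{1+a}\Big)(1+\bar t')\le1+\frac{\bar t(a-\bar t)}{1+a}+2\eta\kappa.$$
Hence (8) holds with $\phi(a)=a^2/4+\varepsilon'$. The function
$$s(r)=e^{\varepsilon'(1-r)}\sqrt{1+\kappa^2(1-r)/2}$$
satisfies $\dot s/s\le-\varepsilon'-\kappa^2/(4s^2)$. Lemma 4 proves (a).

*(b) Higher moments.* Let column $j$ of $B$ list all monomials of degree at most $2k$ in $h_j$. Then $\nu$ and $\nu'$ agree on polynomials of degree less than $k$. With $\mathsf C_k$ the Chebyshev polynomial of the first kind, set
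$$p(t)=\frac1{1+t}\Big(1-\frac{\mathsf C_k(1-2t/a)}{\mathsf C_k(1+2/a)}\Big).$$
The expression in parentheses vanishes at $t=-1$, so $p$ is a polynomial of degree $k-1$. On $[0,a]$, we have $|(1+t)p(t)-1|\le1/\mathsf C_k(1+2/a)$. Integrating $p$ against both measures gives (8) with the increasing function
$$\phi(a)=\frac{2(1+a)}{\mathsf C_k(1+2/a)-1}.$$
Let $a_k=(k/(2\log k))^2\ge1$. Since $\operatorname{arsinh}t\ge7t/8$ on $[0,1]$,
$$\mathsf C_k(1+2/a_k)=\cosh\big(2k\operatorname{arsinh}a_k^{-1/2}\big)\ge\tfrac12k^{7/2}.$$
Consequently $\phi(a_k)\le4/(k^{3/2}\log^2k)\le6/k$. Lemma 4, with $s(r)=e^{6(1-r)/k}\max\{1,\kappa/a_k\}$, proves (b). ∎

Combining the three theorems locates both barriers up to logarithmic factors.

**Corollary 1 (Sharpness for Static Plants).**

*(i) Fix $\kappa>0$ and $w$ with $\sqrt{1+\kappa^2/2}<w<1+\kappa$. Over static instances with at most $n^3$ scalar sensors and SNR at most $\kappa$, the worst-case number of states needed for width at most $w$ is $\Omega(n^3/\log^3n)$ and $O(n^3\log n)$.*

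*(ii) For large $L$ and $L^2\le\kappa\le e^L$, the best width achievable with at most $2^{L/3}$ states on the instance of Theorem 2 lies between $\kappa/(500L^2)$ and $C\kappa\log^4L/L^2$, for an absolute constant $C$.*

*Proof.* Part (i) follows from Theorems 1 and 3(a). For (ii), combine Theorem 2 with Theorem 3(b), taking the largest $k$ with $(n+1)^{2k}\le2^{L/3}$. This $k$ has order $L/\log L$. ∎

## VI. Conclusion

At fixed SNR and as $n$ grows, the bracket of Choe and Han has the best worst-case width among all surrogates of Definition 1 with $o(n^3/\log^3n)$ states. On suitable many-sensor instances, far larger surrogates gain only a factor of order $\log^2D$. For static plants, additive increments nearly attain both limits, so nonlinear state-input coupling offers little further worst-case accuracy in these two regimes.

The lower bounds use rapidly varying schedules. They do not address certificates required to hold only on a prescribed control grid or only at an optimal schedule. It also remains open whether the sizes in Theorem 3 suffice for plants with process noise, uniformly in the horizon.

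## Appendix

*Proof of Proposition 1.* Both $Y^{-1}$ and $P_c$ are bounded above by $P^0$. The matrix $Z=P_c^{-1}$ satisfies
$$\dot Z=\psi(Z)+\sum_j\frac{\lambda_jS_j}{1+h_j^\top P_ch_j}\succeq\psi(Z)+\frac1{1+\kappa}\sum_j\lambda_jS_j.$$
For $Z'=Y/(1+\kappa)$, we have
$$\dot Z'=\psi(Z')-\kappa Z'QZ'+\frac1{1+\kappa}\sum_j\lambda_jS_j.$$
Thus $E=Z-Z'$ obeys $\dot E\succeq-E\tilde A-\tilde A^\top E$, where $\tilde A=A+Q(Z+Z')/2$. Since $E(0)\succeq0$, variation of constants gives $E(t)\succeq0$. Inversion yields the asserted inequality.

Moreover, $Y$ and $Z$ are bounded above by the solution of $\dot X=-XA-A^\top X+b\sum_jS_j$ with $X(0)=P_0^{-1}$. All trajectories of (2) therefore stay in a compact set of pairs of positive definite matrices. Definition 1 holds with $\ell=\operatorname{tr}(WY^{-1})$ and $u=\operatorname{tr}(WP_c)$. ∎

*Proof of Lemma 1.* Divide $[0,T]$ into $i$ equal intervals. On each interval $\mathcal T$, let $\lambda^{(i)}$ equal $be_j$ for a duration $b^{-1}\int_{\mathcal T}\lambda_j\,dt$, for each $j$ in turn, and zero for the remaining time. This is a schedule with the same integral as $\lambda$, hence with the same static cost. Also, $\lambda^{(i)}\to\lambda$ in the weak-star topology of $L^\infty$.

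At the points $0,be_1,\dots,be_M$, we have $F=f+B\lambda$. Thus the surrogate trajectory $z^{(i)}$ solves (3) with input $\lambda^{(i)}$. These trajectories are uniformly Lipschitz in time and lie in $\mathcal Z$, so a subsequence converges uniformly to some $z$.

The Lipschitz condition in the state and weak-star convergence allow passage to the limit in the integral form of (3). Hence $z$ solves (3) with input $\lambda$, and it is unique by Gronwall's inequality. Finally,
$$\ell(z^{(i)}(T))\le J(\lambda)\le w\,\ell(z^{(i)}(T))$$
for every $i$. Continuity of $\ell$ gives the claim. ∎
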